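\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\sign}{sign}

\makeatletter
\renewcommand*{\@biblabel}[1]{\hfill#1.}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}

\begin{document}

\begin{center}
\large\bf On the finite termination of the generalized Remez algorithm \\
\vspace*{1mm}
for best approximation in the Chebyshev norm.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{2mm}

\noindent
{\small Low-rank approximations of matrices in the Chebyshev norm can be built by solving a sequence of overdetermined linear systems in the uniform norm. For a Chebyshev system of vectors, the generalized Remez algorithm solves such a problem in finitely many operations. This fact is usually derived from Helly's theorem, or from an exchange rule that keeps track of the signs of the residuals. In this paper, we obtain it from a single linear dependence: if no exchange increased the error, then the current solution would be a convex combination of the trial solutions, and the algorithm would already have stopped.}

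\vspace*{2mm}

\noindent
{\small {\bf Keywords:} Chebyshev approximation, Remez algorithm, finite termination.}

\vspace*{3mm}

\begin{center}
{\large 1. INTRODUCTION}
\end{center}
A matrix may be close to a matrix of low rank in every entry even when its singular values do not decay \cite{UT}. The natural measure of such closeness is the Chebyshev norm $\|X\|_C=\max_{i,j}|x_{ij}|$. Morozov, Zamarashkin and Tyrtyshnikov \cite{MZT} construct approximations in this norm by minimizing $\|A-UV^T\|_C$ over the factors $U$ and $V$ in turn.

When $V\in\mathbb{R}^{n\times r}$ is fixed, the rows of $U$ can be chosen independently. Thus the basic task is, for a given $a\in\mathbb{R}^n$, to find a vector that attains
\begin{equation}
\label{problem}
\mu=\inf_{u\in\mathbb{R}^r}\|a-Vu\|_\infty .
\end{equation}
The main theorem of \cite{MZT} (Theorem~12 there) asserts that, if every $r\times r$ submatrix of $V$ is nonsingular, then the generalized Remez algorithm solves the problem (\ref{problem}) in finitely many operations.

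Our aim is a simpler proof of this theorem under the same hypothesis. The proof needs only elementary linear algebra and the triangle inequality, and it relies on none of the works we cite.

Section~2 reviews the earlier proofs and names the ideas we borrow. Section~3 fixes the notation and describes the algorithm. Section~4 contains the proof. In Section~5, we deduce the combinatorial formula for $\mu$, the alternance property and a geometric rate of convergence. Section~6 sums up.

\begin{center}
{\large 2. EXISTING RESULTS}
\end{center}
The algorithm keeps $r+1$ rows, solves the problem on them, and exchanges one of them for the row with the largest residual. The whole difficulty is to show that some exchange strictly increases the optimal error on the selected rows. We know of two ways to do this.

The first goes through Helly's theorem. In \cite{MZT}, Helly's theorem and a passage to the limit give Shnirelman's theorem. This yields characteristic sets of $r+1$ rows, and their existence is then applied to a subproblem with $r+2$ rows. The general theory of LP-type problems \cite{MSW}, when applied to minimax problems, also uses Helly's theorem \cite{Eppstein}. The faster implementation in \cite{MZO1} refers to \cite{MZT} for the increase of the error, and a geometric rate of convergence is established in \cite{MZO2}.

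One step in the arXiv text of \cite{MZT} needs a correction. It bounds the new error from below by the residual in the entering row. For $V=(1,1,1)^T$, $a=(-1,1,3)^T$ and the initial rows $\{1,2\}$, this residual is $3$, whereas the new error is $2$. The step can be repaired by using the uniqueness of the solution.

The second way is the exchange method of Stiefel \cite{Stiefel}; see also \cite[Chapter~2]{Cheney} and \cite{BG}. Since the algorithm of \cite{MZT} takes the best of all exchanges, Stiefel's argument applies to it, and this is the simplest earlier proof known to us. It starts from the explicit solution on $r+1$ rows and has four steps:
\begin{enumerate}
\item the entering row is expanded in the current rows, each taken with the sign of its residual;
\item the leaving row is selected by an extremal ratio of coefficients;
\item the linear dependence among the new rows is shown to agree in sign with the residuals;
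\item the new error is computed as a weighted mean of the absolute values of the old residuals.
\end{enumerate}

The proof below does without these four steps. It does not identify a leaving row, look at the sign of a residual, or compute the new error. Nor does it consider a problem on $r+2$ rows. All it needs to know about the solution on $r+1$ rows is that there is exactly one.

Two ingredients are classical. Statement~\ref{small}, which explains how the steps of the algorithm are carried out, goes back to de la Vall\'ee Poussin \cite{VP}. The device of writing a point as a convex combination in two ways, by means of a dependence among vectors, comes from Radon's proof of Helly's theorem \cite{Radon}. Here it is applied once, to the trial solutions that the algorithm itself computes. The result is Lemma~\ref{hull}, which we have not met in the literature in this form. Its special case in which each $x_k$ solves $r$ of the equations exactly is visible in Dzyadyk's formula for the best equidistant point \cite[Theorem~8]{MZT}.

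\begin{center}
{\large 3. PRELIMINARIES}
\end{center}
Let $V\in\mathbb{R}^{n\times r}$, $n>r\ge1$, have rows $v^1,\dots,v^n$, and let $a\in\mathbb{R}^n$.

{\bf Definition 1.} The matrix $V$ is called Chebyshev if all of its $r\times r$ submatrices are nonsingular.

We assume this property throughout. For an index $i$ and a set of indices $I$, put
\begin{equation*}
F(i,x)=|a_i-(v^i,x)|,\qquad \mu(I)=\inf_{x\in\mathbb{R}^r}\max_{i\in I}F(i,x).
\end{equation*}
A vector attaining this infimum is called a solution on $I$. Clearly, $\mu(I)\le\mu$. By the triangle inequality, $F(i,x)$ is convex in $x$. So a bound $F(i,x)\le\delta$ that holds for several vectors also holds for their convex combinations.

\begin{center}
{\it 3.1. On the problem with $r+1$ rows}
\end{center}

\begin{statement}
\label{small}
(de la Vall\'ee Poussin \cite{VP}). On a set $I$ of $r+1$ indices there is exactly one solution, and it can be found in $O(r^3)$ operations.
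\end{statement}
\begin{proof}
Take a dependence $\sum_{i\in I}q_iv^i=0$, scaled so that $\sum_{i\in I}|q_i|=1$ and $h=\sum_{i\in I}q_ia_i\ge0$. Since $V$ is Chebyshev, no $q_i$ is zero. For every $x$,
\begin{equation}
\label{identity}
\sum_{i\in I}q_i\bigl(a_i-(v^i,x)\bigr)=h .
\end{equation}
Hence $\max_{i\in I}F(i,x)\ge h$, with equality if and only if
\begin{equation}
\label{levelled}
a_i-(v^i,x)=h\sign q_i,\qquad i\in I .
\end{equation}
Any $r$ of the equations (\ref{levelled}) have exactly one common solution, and by (\ref{identity}) it satisfies the remaining equation too. Finding $q$ and then $x$ takes two Gaussian eliminations.
\end{proof}

\begin{center}
{\it 3.2. Generalized Remez algorithm}
\end{center}

The algorithm of \cite{MZT} is as follows.
\begin{enumerate}
\item Start with $t=1$ and any set $I_1$ of $r+1$ indices.
\item Find the solution $u_t$ on $I_t$.
\item Find an index $j_t$ that maximizes $F(j,u_t)$ over $j=1,\dots,n$. If $j_t\in I_t$, stop and return $u_t$.
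\item For each $k\in I_t$, form the set $I_t^k=(I_t\setminus\{k\})\cup\{j_t\}$ and find the solution $u_t^k$ on it. We call the vectors $u_t^k$ the trial solutions.
\item Take as $I_{t+1}$ any of the sets $I_t^k$ with the largest error $\mu(I_t^k)$, increase $t$ by one, and return to step~2.
\end{enumerate}
If there is a tie in step~3, an index from $I_t$ is preferred. This convention is implicit in the proof in \cite{MZT} and explicit in the stopping test of \cite{MZO1}. Other conventions are treated in Note~1. We write $E_t=\mu(I_t)$.

\begin{center}
{\large 4. ON THE FINITE TERMINATION OF THE ALGORITHM}
\end{center}

\begin{center}
{\it 4.1. The solution as a convex combination}
\end{center}

\begin{lemma}
\label{hull}
Let $u$ be the solution on a set $I$ of $r+1$ indices. For each $k\in I$, let $x_k\in\mathbb{R}^r$ be a vector such that
\begin{equation*}
F(i,x_k)\le\mu(I)\quad\text{for all } i\in I\setminus\{k\}.
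\end{equation*}
Then $u$ is a convex combination of the vectors $x_k$.
\end{lemma}
\begin{proof}
The $r+1$ vectors $x_k-u$ are linearly dependent, so $\sum_k c_k(x_k-u)=0$ for some $c_k$ with $\sum_k|c_k|=1/2$. Consider the vector
\begin{equation*}
x=u+\sum_k|c_k|(x_k-u)=u+\sum_k\bigl(|c_k|\pm c_k\bigr)(x_k-u),
\end{equation*}
where either sign may be taken, the same for all $k$. The numbers $|c_k|\pm c_k$ are nonnegative and their sum is at most $1$. Thus each sign represents $x$ as a convex combination of $u$ and the $x_k$.

Given $i\in I$, take the sign for which $x_i$ drops out. All the remaining vectors satisfy $F(i,\cdot)\le\mu(I)$, and hence so does $x$. As $i$ is arbitrary, $x$ is a solution on $I$. By uniqueness $x=u$, that is, $u=\sum_k2|c_k|x_k$.
\end{proof}

\begin{center}
{\it 4.2. The main theorem}
\end{center}

\begin{theorem}
\label{main}
Let $V\in\mathbb{R}^{n\times r}$ be Chebyshev and let $a\in\mathbb{R}^n$. For any initial set, the generalized Remez algorithm stops after finitely many operations and returns a solution of the problem (\ref{problem}).
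\end{theorem}
\begin{proof}
Suppose that the algorithm does not stop at iteration $t$, so that $F(j_t,u_t)>E_t$. Assume that $E_{t+1}\le E_t$. By step~5,
\begin{equation*}
F(i,u_t^k)\le E_{t+1}\le E_t\quad\text{for all } k\in I_t,\ i\in I_t^k .
\end{equation*}
Then, by Lemma~\ref{hull}, $u_t$ is a convex combination of the trial solutions. Since $j_t$ belongs to every $I_t^k$, we get
\begin{equation}
\label{key}
F(j_t,u_t)\le E_{t+1}\le E_t,
\end{equation}
which is a contradiction. Hence $E_{t+1}>E_t$.

It follows that no set occurs twice. So the algorithm stops after at most $\binom{n}{r+1}$ iterations, each of which takes $O(nr+r^4)$ operations. When it stops, $\|a-Vu_t\|_\infty=\mu(I_t)\le\mu$, and $u_t$ is optimal.
\end{proof}

{\bf Note 1.} The convention on ties is not essential. However they are resolved, the proof shows that $E_t$ increases as long as $F(j_t,u_t)>E_t$. So we reach an iteration with $F(j_t,u_t)=E_t=\mu$, where $u_t$ is optimal. If a tie gives $j_t\notin I_t$, then $E_{t+1}\le\mu=E_t$. Thus (\ref{key}) holds and gives $E_{t+1}=\mu$. Then $u_t$ is a solution on $I_{t+1}$, whence $u_{t+1}=u_t$. Any rule that depends only on the residual vector, such as taking the first maximal entry, now gives $j_{t+1}=j_t\in I_{t+1}$, and the algorithm stops. Without any rule, the iterates remain optimal, but the test in step~3 may never succeed. For example, for $V=(1,1,1)^T$ and $a=(-1,1,1)^T$ one can alternate between $\{1,2\}$ and $\{1,3\}$.

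{\bf Note 2.} Apart from the cost of an iteration, the proofs of Lemma~\ref{hull} and Theorem~\ref{main} do not use the form of $F$. They bound the number of iterations for any convex functions $F(1,\cdot),\dots,F(n,\cdot)$ on $\mathbb{R}^r$ such that the maximum of any $r+1$ of them has exactly one minimizer.

\begin{center}
{\large 5. ON THE CONSEQUENCES OF THE PROOF}
\end{center}
The results of this section are known and are not needed for Theorem~\ref{main}. We include them to show that they can be recovered without returning to the tools we have avoided.

\begin{center}
{\it 5.1. Combinatorial formula and alternance}
\end{center}

In \cite{MZT}, the structure of the solution is established before the algorithm is analyzed. For a real Chebyshev matrix, it can be read off afterwards. For $I=\{i_1<\dots<i_{r+1}\}$, let $V(I)$ and $a(I)$ consist of the rows with indices in $I$. Let $D_k(I)$ be the determinant of $V(I)$ without its $k$-th row.

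\begin{statement}
The problem (\ref{problem}) has exactly one solution $\widehat u$, and
\begin{equation*}
\mu=\max_{|I|=r+1}\frac{\left|\det\begin{bmatrix}V(I)&a(I)\end{bmatrix}\right|}{\sum_{k=1}^{r+1}|D_k(I)|}.
\end{equation*}
If $\mu>0$ and $w=a-V\widehat u$, then there is a set $I=\{i_1<\dots<i_{r+1}\}$ such that $|w_{i_k}|=\mu$ for all $k$ and the numbers $w_{i_k}D_k(I)$ alternate in sign.
\end{statement}
\begin{proof}
By the Laplace expansion, $\sum_k(-1)^kD_k(I)v^{i_k}=0$. So in the proof of Statement~\ref{small} we may take $q_{i_k}$ proportional to $(-1)^kD_k(I)$, and then $\mu(I)=h$ is the fraction above. We have $\mu(I)\le\mu$ for all $I$, with equality for the set on which the algorithm stops. Every solution of (\ref{problem}) is a solution on this set. It is therefore unique and satisfies (\ref{levelled}), which gives the last claim.
\end{proof}

\begin{center}
{\it 5.2. Rate of convergence}
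\end{center}

Lemma~\ref{hull} also gives the geometric rate that follows from Stiefel's weighted mean; compare \cite{MZO2}. Let $\theta>0$ be the smallest of the numbers $|q_i|$ from the proof of Statement~\ref{small}, taken over all sets of $r+1$ indices. It depends only on $V$.

\begin{statement}
If the algorithm does not stop at iteration $t$, then
\begin{equation*}
\mu-E_{t+1}\le(1-\theta)(\mu-E_t).
\end{equation*}
\end{statement}
\begin{proof}
For $k\in I_t$, let $z_k$ solve the $r$ equations $(v^i,z)=a_i$, $i\in I_t\setminus\{k\}$. The identity (\ref{identity}) for the set $I_t^k$ gives $F(j_t,z_k)\le E_{t+1}/\theta$. Put $\lambda=E_t/E_{t+1}\in[0,1)$ and $x_k=\lambda u_t^k+(1-\lambda)z_k$. By convexity,
\begin{equation*}
F(i,x_k)\le E_t\quad\text{for } i\in I_t\setminus\{k\},\qquad
F(j_t,x_k)\le E_t+\frac{E_{t+1}-E_t}{\theta}.
\end{equation*}
By Lemma~\ref{hull}, $u_t$ is a convex combination of the $x_k$, so the second bound holds for $u_t$ as well. Since $F(j_t,u_t)\ge\mu$, we obtain $E_{t+1}-E_t\ge\theta(\mu-E_t)$.
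\end{proof}

\begin{center}
{\large 6. CONCLUSION}
\end{center}
The finite termination of the generalized Remez algorithm follows from three facts: the solution on $r+1$ rows is unique, the absolute values of the residuals are convex, and any $r+1$ vectors in $\mathbb{R}^r$ are linearly dependent. Helly's theorem, characteristic sets, optimality criteria and the exchange rule are not required. Unlike Stiefel's argument, the proof does not say which row should leave. For the algorithm of \cite{MZT}, which tries every row, this information is unnecessary.

\end{document}
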